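# A Short Convergence Proof for a Corrected Güler-Type Proximal Point Algorithm with Bregman Distances

Claude

*Autonomous unpublished manuscript*

We revisit the convergence theorem of Hamdi, Noor and Mukheimer for an accelerated proximal point algorithm with Bregman distances. Their algorithm, as printed, can diverge. We correct its auxiliary step, keep its proximal subproblem, and prove all conclusions of the theorem with the stated constants. The assumptions are that the closed convex objective attains its minimum, that the closure of its domain lies in the zone of the kernel, and that the kernel has a Lipschitz gradient. The proof rests on one nonnegative function and needs neither estimate sequences nor strong convexity of the kernel.

## 1. Introduction

This paper has two aims. The first is to put the main theorem of Hamdi, Noor and Mukheimer [1, Theorem 4.4] in a correct form. That theorem asserts an accelerated rate for a Bregman version of Güler's proximal point method [2]. It is false for the algorithm printed there, so the literal statement cannot be proved. We replace the update of the auxiliary sequence and rescale one free parameter. Every conclusion then holds, under a subset of the original hypotheses.

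The second aim is a simple proof. An affine function that lies below a paraboloid leaves a gap which is a nonnegative paraboloid of the same curvature. We take the next auxiliary point to be the minimizer of this gap, and the decrease of the usual potential follows at once. For strongly convex kernels, the same argument gives the companion estimate [1, Theorem 4.3] with two corrections, one of which is a condition-number factor.

## 2. Preliminaries

Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be closed, proper and convex, and consider the problem

$$f_*:=\inf\{f(x):x\in\mathbb R^n\}. \tag{2.1}$$

We write $X^*$ for its solution set and $\rho(x,X^*)$ for the Euclidean distance from $x$ to $X^*$. Also, $P_C$ is the Euclidean projection onto $C$, and $[t]_+=\max\{t,0\}$. The Bregman distance [3] of a differentiable function $h$ is

$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle. \tag{2.2}$$

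The Bregman proximal method, studied by Eckstein [4] and by Chen and Teboulle [5], takes $x^{k+1}$ to be the minimizer of $f+c_k^{-1}D_h(\cdot,x^k)$, where $c_k>0$. Its error in the objective is $O(1/\sum_{j<k}c_j)$. For the quadratic kernel, Güler [2] adapted Nesterov's estimate sequences and obtained $O(1/\gamma_k^2)$, where

$$\gamma_k:=\sum_{j=0}^{k-1}\sqrt{c_j}. \tag{2.3}$$

Yan and He [6], who warned that earlier non-Euclidean versions were flawed, proved this rate for kernels with a triangle scaling property. Yang and Toh [7] treated inexact steps under a related scaling property. Recently, Yamashita, Takahashi and Takeda [8] analyzed an accelerated Bregman proximal gradient method that uses a second kernel in the auxiliary step and replaces scaling assumptions by a backtracking test.

We need only the following part of the definition of a Bregman function.

**Definition 2.1.** Let $S\subset\mathbb R^n$ be open with convex closure $\overline S$. A function $h:\overline S\to\mathbb R$ is a *kernel with zone $S$* if

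(a) $h$ is strictly convex on $\overline S$ and continuously differentiable on $S$;

(b) $D_h(\cdot,y)$ has bounded sublevel sets for each $y\in S$.

Every Bregman function in the sense of [1, Definition 2.2] is a kernel. We assume throughout:

**(H1)** $h$ is a kernel with zone $S$, and $\overline{\operatorname{dom}\partial f}\subset S$.

**(H2)** $\nabla h$ is Lipschitz continuous on $S$ with constant $L$.

Fix a closed convex set $C$ with $\operatorname{dom}f\subset C\subset S$. One may always take $C=\overline{\operatorname{dom}f}$, since this set equals $\overline{\operatorname{dom}\partial f}$ [9, Theorems 6.3 and 23.4]. If $S=\mathbb R^n$, one may take $C=\mathbb R^n$. The next lemma collects the standard facts about one proximal step.

**Lemma 2.2.** *Let $y\in S$ and $c>0$.*

(i) *If $f$ is bounded below, then $cf+D_h(\cdot,y)$ has a unique minimizer over $C$.*

(ii) *Suppose that $y\in C$ and that $x^+$ minimizes $cf+D_h(\cdot,y)$ over $C$. Put $u=\nabla h(y)-\nabla h(x^+)$. Then*

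$$c\big(f(x^+)-f(z)\big)\le\langle u,x^+-z\rangle\le\frac L2\|z-y\|^2\qquad(z\in C). \tag{2.4}$$

*Proof.* (i) On the closed set $C$, the function is proper, lower semicontinuous and strictly convex, and its sublevel sets are bounded.

(ii) The gradient of $D_h(\cdot,y)$ at $x^+$ is $-u$. The left inequality is therefore the optimality condition: compare $x^+$ with $x^++t(z-x^+)$, use convexity of $f$, divide by $t$, and let $t\downarrow0$. For the right one, $D_h(\cdot,y)$ is nonnegative at $x^+$ and lies above its tangent there. Hence

$$\langle u,x^+-z\rangle\le D_h(z,y)=\int_0^1\langle\nabla h(y+t(z-y))-\nabla h(y),z-y\rangle\,dt\le\frac L2\|z-y\|^2.\qquad\square$$

Section 3 recalls the algorithm of [1] and shows that it can diverge. Section 4 contains the corrected algorithm and the main theorem. Section 5 deals with estimates expressed through $D_h$.

## 3. Extragradient Algorithm

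The scheme proposed in [1, Algorithm 4.1] is the following, where $h^*$ is the conjugate of $h$.

**Algorithm 3.1.** Choose $x^0\in\operatorname{dom}f$ and $A>0$, and put $v_0=x^0$, $A_0=A$. At step $k$, let $\alpha_k\in(0,1)$ solve $\alpha_k^2=(1-\alpha_k)A_kc_k/(LL^*)$, and set

$$
\begin{aligned}
y_k&=(1-\alpha_k)x^k+\alpha_kv_k,\\
x^{k+1}&=\arg\min_z\{f(z)+c_k^{-1}D_h(z,y_k)\},\\
v_{k+1}&=\nabla h^*\Big(\nabla h(v_k)+\frac{x^{k+1}-y_k}{\alpha_k}\Big),\\
A_{k+1}&=(1-\alpha_k)A_k.
\end{aligned}\tag{3.1}
$$

The constant $L^*$ is not defined in [1]; presumably it is a Lipschitz constant of $\nabla h^*$. For $h=\frac12\|\cdot\|^2$ and $LL^*=1$, this is Güler's method.

Theorem 4.3 of [1] asserts that, for every $x\in\operatorname{dom}f$,

$$f(x^k)-f(x)\le\frac{4\big(f(x^0)-f(x)+AD_h(x,x^0)\big)}{A\gamma_k^2}. \tag{3.2}$$

Theorem 4.4 of [1] assumes (H1) for a Bregman function $h$, (H2), $X^*\ne\emptyset$, and that the range of $\nabla h$ is open. It asserts that the iterates exist, that

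$$f(x^k)-f_*\le\frac{4\big(f(x^0)-f_*+\frac{AL}2\rho(x^0,X^*)^2\big)}{A\gamma_k^2}, \tag{3.3}$$

and that the resulting convergence statements hold.

However, the third line of (3.1) adds a difference of points to a gradient, and these scale differently when $h$ is multiplied by a constant. No choice of $L^*$ compensates for this.

**Proposition 3.2.** *Let $n=1$, $f(x)=h(x)=x^2/32$, $c_k=1$ and $x^0=1$. All hypotheses of [1, Theorem 4.4] hold. Yet for every $A>0$ and $L^*>0$, Algorithm 3.1 gives $|x^k|\ge2^{k-2}$ for all $k\geq1$.*

*Proof.* The hypotheses hold with $S=\mathbb R$ and $L=1/16$. The updates are

$$x^{k+1}=y_k/2,\qquad \alpha_kv_{k+1}=\alpha_kv_k-8y_k.$$

Moreover, $\alpha_{k+1}^2=(1-\alpha_{k+1})\alpha_k^2$. This forces $\alpha_{k+1}\ge\alpha_k/2$: otherwise $\alpha_{k+1}<1/2$, and the right side would exceed $\alpha_k^2/2$.

Suppose that $|x^k|\le|y_k|$, which is true for $k=0$. Then $\alpha_k|v_k|=|y_k-(1-\alpha_k)x^k|\le2|y_k|$, so $\alpha_k|v_{k+1}|\ge6|y_k|$. Consequently,

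$$|y_{k+1}|\ge\alpha_{k+1}|v_{k+1}|-|x^{k+1}|\ge3|y_k|-\tfrac12|y_k|\ge2|y_k|\ge|x^{k+1}|.$$

By induction $|y_k|\ge2^k$, and the claim follows. $\square$

## 4. Main Result

### 4.1. The Corrected Algorithm

Let $d$ be a differentiable function on $S$ such that

$$D_d(x,v)\ge\frac L2\|x-v\|^2\qquad(x,v\in C). \tag{4.1}$$

The main theorem uses $d=\frac L2\|\cdot\|^2$. A general $d$ does not lengthen the proof and is needed in Section 5.

**Algorithm 4.1.** Choose $x^0\in\operatorname{dom}f$ and $A>0$, and put $v_0=x^0$, $A_0=A$. At step $k$, let $\alpha_k\in(0,1)$ solve $\alpha_k^2=(1-\alpha_k)A_kc_k$, and set

$$
\begin{aligned}
y_k&=(1-\alpha_k)x^k+\alpha_kv_k,\\
x^{k+1}&=\arg\min_{z\in C}\{f(z)+c_k^{-1}D_h(z,y_k)\},\\
u_k&=\nabla h(y_k)-\nabla h(x^{k+1}),\\
v_{k+1}&=\arg\min_{x\in C}\{\langle u_k,x\rangle+\alpha_kD_d(x,v_k)\},\\
A_{k+1}&=(1-\alpha_k)A_k.
\end{aligned}\tag{4.2}
$$

Since $\operatorname{dom}f\subset C$, the proximal subproblem is that of Algorithm 3.1. For $d=\frac L2\|\cdot\|^2$, the new auxiliary step is

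$$v_{k+1}=P_C\Big(v_k+\frac{\nabla h(x^{k+1})-\nabla h(y_k)}{L\alpha_k}\Big). \tag{4.3}$$

The projection keeps $y_k$ in the zone and can be omitted when $S=\mathbb R^n$. Dropping the divisor $LL^*$ only rescales $A$: Algorithm 3.1 started from $LL^*A$ has the same $\alpha_k$.

### 4.2. Convergence Analysis

We begin with Güler's bound on the weights [2], by the usual square-root argument.

**Lemma 4.2.** *For $k\ge1$, one has $A_k\le4/\gamma_k^2$.*

*Proof.* Since $\alpha_j^2=c_jA_{j+1}$,

$$\frac1{\sqrt{A_{j+1}}}-\frac1{\sqrt{A_j}}=\frac{1-\sqrt{1-\alpha_j}}{\sqrt{A_{j+1}}}\ge\frac{\alpha_j}{2\sqrt{A_{j+1}}}=\frac{\sqrt{c_j}}2.$$

Sum over $j<k$. $\square$

**Theorem 4.3.** *Assume (H1), (H2) and (4.1), and suppose that the iterates of Algorithm 4.1 exist. For each $x\in\operatorname{dom}f$, the sequence*

$$E_k(x):=\frac{f(x^k)-f(x)}{A_k}+D_d(x,v_k)$$

*is nonincreasing. Consequently, for $k\ge1$,*

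$$f(x^k)-f(x)\le\frac{4\big[f(x^0)-f(x)+AD_d(x,x^0)\big]_+}{A\gamma_k^2}. \tag{4.4}$$

*Proof.* Fix $k$ and write $\alpha=\alpha_k$. For $x\in C$, put $p(x)=(1-\alpha)x^k+\alpha x\in C$, so that $p(x)-y_k=\alpha(x-v_k)$. By the right half of (2.4) and by (4.1), the gap

$$G(x):=\alpha^2D_d(x,v_k)-\langle u_k,x^{k+1}-p(x)\rangle$$

is nonnegative on $C$. It differs from $\alpha^2d$ by an affine function, and $v_{k+1}$ is by definition its minimizer over $C$. Therefore

$$G(x)=\underbrace{G(v_{k+1})}_{\ge0}+\underbrace{\langle\nabla G(v_{k+1}),x-v_{k+1}\rangle}_{\ge0}+\alpha^2D_d(x,v_{k+1})\ge\alpha^2D_d(x,v_{k+1}).$$

For $x\in\operatorname{dom}f$, convexity of $f$ and the left half of (2.4) at $z=p(x)$ now give

$$
\begin{aligned}
c_k\big(f(x^{k+1})-(1-\alpha)f(x^k)-\alpha f(x)\big)&\le\alpha^2D_d(x,v_k)-G(x)\\
&\le\alpha^2\big(D_d(x,v_k)-D_d(x,v_{k+1})\big).
\end{aligned}
$$

Dividing by $\alpha^2=c_kA_{k+1}=c_k(1-\alpha)A_k$ yields $E_{k+1}(x)\le E_k(x)$. Thus $f(x^k)-f(x)\le A_kE_k(x)\le A_k[E_0(x)]_+$, and Lemma 4.2 gives (4.4). $\square$

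**Theorem 4.4.** *Assume (H1), (H2) and $X^*\ne\emptyset$. Run Algorithm 4.1 with the auxiliary step (4.3), any $A>0$ and any $c_k>0$. Then*

(a) *the iterates are well defined for every $x^0\in\operatorname{dom}f$;*

(b) *for every $k\ge1$,*

$$f(x^k)-f_*\le\frac{4\big(f(x^0)-f_*+\frac{AL}2\rho(x^0,X^*)^2\big)}{A\big(\sum_{j=0}^{k-1}\sqrt{c_j}\big)^2};$$

(c) *$f(x^k)\to f_*$ if $\sum_k\sqrt{c_k}=\infty$;*

(d) *$f(x^k)-f_*=O(1/k^2)$ if $c_k\ge c>0$ for all $k$.*

*Proof.* (a) If $x^k,v_k\in C$, then $y_k\in C\subset S$. Lemma 2.2(i) provides a unique $x^{k+1}\in\operatorname{dom}f$, and (4.3) provides $v_{k+1}\in C$.

(b) Apply (4.4) with $d=\frac L2\|\cdot\|^2$ and $x=P_{X^*}(x^0)$.

(c), (d) In the first case $\gamma_k\to\infty$, and in the second $\gamma_k^2\ge ck^2$. $\square$

**Remark 4.5.** No condition on the range of $\nabla h$ was used. One may also start from any $x^0\in S$ with $f(x^0)=\infty$. Then $y_0=x^0\in S$, so the first step gives $x^1\in\operatorname{dom}f$ and $v_1\in C$, and the proof applies from $k=1$ on. Thus (a), (c) and (d) persist, while (b) is vacuous.

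### 4.3. Relation to Earlier Proofs

The potential $E_k$ is classical; see [10]. The closest analysis of a Bregman proximal point method is that of Yan and He [6], whose Lemma 4.2 already bounds the linear term by $D_h(p(x),y_k)$. Their main proof constructs an estimate sequence, establishes two separate invariants for it, and quotes Güler's lemma. Here the function $G$ replaces the sequence and both invariants.

Their theorem, like their more compact variants, also assumes the triangle scaling inequality

$$D_h\big((1-\theta)w+\theta x,(1-\theta)w+\theta v\big)\le K\theta^2D_h(x,v)\qquad(0\le\theta\le1) \tag{4.5}$$

with a uniform $K$. This does not follow from (H1) and (H2). For the Bregman function $h(x)=(1+x^2)^{3/4}$ on $\mathbb R$, the second derivative is positive and bounded, and tends to zero at infinity. But (4.5) with $\theta=\frac12$, $w=-v$ and $x\to v$ would give $h''(0)\le Kh''(v)$ for all $v$.

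A second kernel, with the same potential and the same square-root estimate, appears in [8]. There the decrease is obtained from two applications of a comparison lemma, coupling and mirror identities, and an acceptance test. When $C=\mathbb R^n$, cocoercivity of $\nabla h$ also allows one to view (4.3), apart from the initial weight, as a case of the accelerated hybrid proximal extragradient method of Monteiro and Svaiter [11]. The proof above needs no test and no cocoercivity, expands no squares, and covers zones other than $\mathbb R^n$.

The idea of minimizing a function of $p(x)$ and then using its strong convexity comes from the contracting proximal method of Doikov and Nesterov [12], which changes the proximal subproblem. We apply it to the affine minorant in (2.4), so that the subproblem of [1] is retained.

## 5. Convergence Rate in Terms of the Kernel

For strongly convex kernels, a second choice of $d$ gives the corrected form of (3.2). Up to the form of the auxiliary step, the result is the case $K=LL^*$ of [6, Theorem 4.1].

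**Corollary 5.1.** *Assume (H1) and (H2), and let $D_h(x,v)\ge\|x-v\|^2/(2L^*)$ on $C$. Put $\kappa=LL^*$, and run Algorithm 4.1 with $d=\kappa h$ and initial weight $A/\kappa$. The numbers $\alpha_k$ are then those of Algorithm 3.1, the iterates exist, and*

$$f(x^k)-f(x)\le\frac{4\kappa\big[f(x^0)-f(x)+AD_h(x,x^0)\big]_+}{A\gamma_k^2}\qquad(x\in\operatorname{dom}f,\ k\ge1). \tag{5.1}$$

*Proof.* The weights of Algorithm 4.1 are those of Algorithm 3.1 divided by $\kappa$, so the $\alpha_k$ agree. Both subproblems in (4.2) minimize a closed, proper, strongly convex function over $C$, so they are uniquely solvable. Since $d=\kappa h$ satisfies (4.1), Theorem 4.3 applies with $A/\kappa$ in place of $A$. $\square$

When $C=\mathbb R^n$, this method differs from Algorithm 3.1 only in the line

$$v_{k+1}=\nabla h^*\Big(\nabla h(v_k)+\frac{\nabla h(x^{k+1})-\nabla h(y_k)}{\kappa\alpha_k}\Big).$$

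Estimate (5.1) differs from (3.2) by the positive part and by the factor $\kappa$. Neither can be deleted.

**Example 5.2.** Let $n=1$, $f(x)=|x|$, $h(x)=x^2/2$, $x^0=0$ and $A=c_0=L=L^*=1$. Then $x^1=0$, whatever the auxiliary step. For $k=1$ and $x=1$, inequality (3.2) reads $-1\le-2$.

**Example 5.3.** On $C=\mathbb R^2$, let $f(x)=|x_1|$ and $h(x)=\frac12(x_1^2+x_2^2/\kappa)$ with $\kappa\ge1$, so that $L=1$ and $L^*=\kappa$. Run the method of Corollary 5.1 with $A=c_k=1$ and $x^0=(20,0)$. All second coordinates vanish, and

$$\|x^{k+1}-y_k\|\le1,\qquad\|v_{k+1}-v_k\|\le\frac1{\kappa\alpha_k}.$$

For fixed $k$, the recursion for $\alpha_k$ gives $\kappa\alpha_k^2\to1$ as $\kappa\to\infty$, and hence $v_k\to x^0$. Since $y_k$ lies between $x^k$ and $v_k$, induction gives $\limsup_{\kappa\to\infty}\|x^k-x^0\|\le k$. Therefore $\liminf_{\kappa\to\infty}f(x^{10})\ge10$. On the other hand, the right side of (3.2) at $x=0$ and $k=10$ is $4(20+200)/100=8.8$.

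## 6. Conclusion

The main theorem of [1] fails for the algorithm printed there. With the auxiliary step (4.3) and a rescaled initial weight, all its conclusions hold under (H1), (H2) and solvability, by a short argument based on one nonnegative gap function. For strongly convex kernels, the same argument gives the estimate in terms of $D_h$, with a positive part and the factor $LL^*$. We have not determined whether another auxiliary step could remove that factor, and we make no claim about the finite convergence and little-$o$ statements of [1].
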